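# A Direct Proof that Stochastic Dominance-based Rough Sets Minimize Empirical Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic Dominance-based Rough Set Approach assigns an interval of classes to each training object by thresholding maximum likelihood estimates of probabilities. Kotłowski, Dembczyński, Greco and Słowiński proved that these intervals minimize an empirical risk among all monotone interval functions. We give a short, self-contained proof of their theorem. It takes the objects on which a risk minimizer disagrees with a likelihood maximizer, and shows that there are none by bounding one count from above and from below. It needs no decomposition of the risk into binary problems, no lemma on nested estimates, and no theory of isotonic regression. Optimality is proved for every threshold $\alpha\in(\frac12,1]$. The minimizer is unique exactly when no estimate equals $\alpha$ or $1-\alpha$.

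**Keywords:** Dominance-based Rough Set Approach, Ordinal Classification, Monotonicity Constraints, Maximum Likelihood Estimation, Empirical Risk Minimization, Isotonic Regression.

## 1 Introduction

Let $x_1,\ldots,x_n$ be *objects* with *class indices* $y_1,\ldots,y_n\in Y=\{1,\ldots,K\}$, where $K\ge2$. The objects are compared by a *dominance* relation $\succeq$. Typically $x_i\succeq x_j$ means that $x_i$ is at least as good as $x_j$ on every attribute, but here $\succeq$ may be any pre-order. A vector $v\in\mathbb R^n$ is *isotonic* if $x_i\succeq x_j$ implies $v_i\ge v_j$. Under monotonicity constraints the vector $y$ should be isotonic, although in noisy data it often is not.

The Dominance-based Rough Set Approach (DRSA) [4] describes such inconsistencies by approximating unions of classes. Its stochastic version, due to Kotłowski, Dembczyński, Greco and Słowiński [9], estimates the probabilities $\Pr(y\ge k\,|\,x_i)$ by maximum likelihood (ML) and turns them into an interval of classes, the *stochastic decision*. The main theorem of [9], Theorem 8 there, says that the same intervals result from minimizing an empirical risk.

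The proofs known to us follow one of two routes. The first passes through binary problems. In [9], the ML estimates are identified with isotonic regressions, using the generalized isotonic regression theorem of [11]. Thresholded regressions are then shown to solve binary reassignment problems, and the solutions for different $k$ are shown to be nested. Finally, the risk is split into $2(K-1)$ binary problems whose solutions are reassembled. The link between probability estimation and risk minimization is developed further in [10]. General level-set arguments of this type are given in [1, 7], and a broad optimality theorem, which includes interval losses, in [5, Theorem 2.2].

The second route proves one min–max formula for the estimated probabilities and another for the extreme risk minimizers, and then compares them. Mösching and Dümbgen [12, Lemmas 2.1 and 2.3] do this for least squares estimates on a total order. Min–max formulas for partial orders can be found in [2, 7, 11].

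We compare a multi-class risk minimizer with a likelihood maximizer directly. Perturbing two optimal solutions on the set where they disagree is an old technique. The closest precedent is the threshold theorem of Hochbaum and Queyranne [6], which compares a convex isotonic problem with a binary one. Also, inequality (7) below is the likelihood form of a classical property of averages in isotonic regression [11, Chapter 1]. Our contribution is to apply the technique to the $K$-valued problem and the likelihood themselves. One argument, about as long as the binary threshold step alone, then replaces all four steps of the first route, and no min–max formula is needed.

Section 2 gives the definitions, and Sections 3 and 4 contain the whole proof. Section 5, on which the proof does not depend, recovers the principal intermediate results of [9]. No cited result is used in any proof. As in [9], all statements concern the training objects only.

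## 2 Stochastic DRSA and probability estimation

For $k=2,\ldots,K$, the likelihood associated with the union of classes $k,\ldots,K$ is

$$\Lambda_k(p)=\prod_{i:\,y_i\ge k}p_i\prod_{i:\,y_i<k}(1-p_i).\tag{1}$$

Let $\hat p^k$ maximize $\Lambda_k$ over the isotonic vectors $p\in[0,1]^n$. Its entry $\hat p^k_i$ is the ML estimate of $\Pr(y\ge k\,|\,x_i)$. A maximizer exists by compactness, and $\Lambda_k(\hat p^k)>0$ because $p\equiv\frac12$ is feasible. We fix any maximizer; its uniqueness will follow later. We also put $\hat p^1\equiv1$ and $\hat p^{K+1}\equiv0$.

For a threshold $\alpha\in(\frac12,1]$ and $k\in Y$, the *stochastic lower approximations* are

$$\underline{Cl}_k^{\ge}=\{x_i:\hat p_i^k\ge\alpha\},\qquad \underline{Cl}_k^{\le}=\{x_i:\hat p_i^{k+1}\le1-\alpha\}.$$

The *stochastic decision* for $x_i$ is the interval $[l_i^\alpha,u_i^\alpha]$, where

$$l_i^\alpha=\max\{k\in Y:\hat p_i^k\ge\alpha\},\qquad u_i^\alpha=\min\{k\in Y:\hat p_i^{k+1}\le1-\alpha\}.\tag{2}$$

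We call $\alpha$ *proper* if no estimate $\hat p_i^k$ with $2\le k\le K$ equals $\alpha$ or $1-\alpha$. All but finitely many thresholds are proper. Excluding such ties is the purpose of the standing assumption on $\alpha$ made in [9, Section 8].

## 3 Relationship between maximum likelihood and reassignment

By a *labelling* we mean an isotonic vector $d\in Y^n$. Write $a_+=\max\{a,0\}$. For $\tau\in[0,1]$, the cost of reassigning the objects from $y$ to $d$ is

$$C_\tau(d)=\sum_{i=1}^n\big(\tau\,(d_i-y_i)_+ +(1-\tau)(y_i-d_i)_+\big).\tag{3}$$

This is the loss of quantile regression [8]. The set of labellings is finite and nonempty, so $C_\tau$ has a minimizer.

**Theorem 1** *Let $\tau\in[0,1]$, and let $d$ be any labelling minimizing $C_\tau$. Then, for all $i$ and all $k=2,\ldots,K$,*

$$\hat p_i^k>\tau\ \Longrightarrow\ d_i\ge k,\tag{4}$$

$$\hat p_i^k<\tau\ \Longrightarrow\ d_i<k.\tag{5}$$

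**Proof.** Write $p=\hat p^k$. Let

$$S=\{i:\ p_i>\tau,\ d_i<k\}$$

be the set on which (4) fails, and let $s$ be the number of $i\in S$ with $y_i\ge k$.

*Raise $d_i$ by one for every $i\in S$.* The values stay in $Y$. The constraint for a pair $x_i\succeq x_j$ could break only if $j\in S$ and $i\notin S$. In that case $p_i\ge p_j>\tau$, so $d_i\ge k\ge d_j+1$, and the constraint still holds. Thus we obtain a labelling. The cost falls by $1-\tau$ for each of the $s$ objects with $y_i\ge k$, and grows by at most $\tau$ for each other object of $S$. Since $d$ is optimal, $(1-\tau)s\le\tau(|S|-s)$, that is,

$$s\le\tau|S|.\tag{6}$$

*Lower $p_i$ by $t\,p_i(1-p_i)$ for every $i\in S$,* where $t>0$ is small. The values stay in $[0,1]$, and strict inequalities between them persist. The constraint for a pair $x_i\succeq x_j$ with $p_i=p_j$ could break only if $i\in S$ and $j\notin S$. This cannot happen, since $i\in S$ gives $p_j>\tau$ and $d_j\le d_i<k$. Thus the new vector is feasible. For $i\in S$, the $i$-th factor of (1) is multiplied by $1+t(p_i-1)$ if $y_i\ge k$, and by $1+tp_i$ otherwise. The likelihood is therefore multiplied by

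$$1+t\Big(\sum_{i\in S}p_i-s\Big)+O(t^2).$$

Since $\Lambda_k(p)$ is positive and maximal,

$$\sum_{i\in S}p_i\le s.\tag{7}$$

Together, (6) and (7) give $\sum_{i\in S}(p_i-\tau)\le0$. Every term of this sum is positive, so $S$ is empty. This proves (4).

Now reverse the relation $\succeq$, and replace $y,\ d,\ k,\ p,\ \tau$ by

$$K+1-y,\quad K+1-d,\quad K+2-k,\quad 1-p,\quad 1-\tau.$$

This preserves feasibility, the cost (3) and the likelihood (1). Statement (4) for the reversed problem is statement (5) for the original one. ∎

Notice that the proof uses only one of the vectors $\hat p^k$ at a time. The same labelling $d$ serves for every $k$, so there are no binary solutions to be made compatible with each other.

## 4 Decision-theoretical view of the stochastic decision

An *interval function* is a pair $(l,u)$ of labellings with $l\le u$. It assigns the interval $[l_i,u_i]$ to $x_i$. Each object is charged $\beta$ per unit of width of its interval, plus the distance from $y_i$ to that interval. The empirical risk is thus

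$$R_\beta(l,u)=\sum_{i=1}^n\big(\beta(u_i-l_i)+(l_i-y_i)_+ +(y_i-u_i)_+\big).\tag{8}$$

This is the risk defined by equations (74) and (80) of [9]. We can now prove [9, Theorem 8], including the thresholds that are not proper.

**Theorem 2** *Let $\alpha\in(\frac12,1]$ and $\beta=1-\alpha$. The stochastic decision $(l^\alpha,u^\alpha)$ is an interval function, and it minimizes $R_\beta$ among all interval functions. If $\alpha$ is proper, it is the only minimizer. In all cases, every minimizer $(l,u)$ satisfies $l\le l^\alpha\le u^\alpha\le u$.*

**Proof.** In (8), write $u_i-l_i=(u_i-y_i)+(y_i-l_i)$ and apply $a=a_+-(-a)_+$ to both differences. This gives the familiar splitting of an interval loss into two quantile losses (see [3]):

$$R_\beta(l,u)=C_\alpha(l)+C_\beta(u).\tag{9}$$

We minimize (9) over all pairs of labellings, without requiring $l\le u$. A pair is optimal exactly when $l$ minimizes $C_\alpha$ and $u$ minimizes $C_\beta$.

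Suppose that $\alpha$ is proper, and take any optimal pair. By Theorem 1, for $k=2,\ldots,K$,

$$l_i\ge k\iff\hat p_i^k\ge\alpha,\qquad\qquad u_i\ge k\iff\hat p_i^k>\beta.\tag{10}$$

Comparing with (2), we get $l=l^\alpha$ and $u=u^\alpha$. As $\alpha>\beta$, (10) also gives $l\le u$. Hence the stochastic decision is the only optimal pair, and it is an interval function. This proves the theorem for proper $\alpha$.

Now let $\alpha$ be arbitrary. Every $\alpha'\in(\frac12,\alpha)$ close enough to $\alpha$ is proper and, by (2), has the same stochastic decision as $\alpha$. So $(l^\alpha,u^\alpha)$ is an interval function, and it minimizes $R_{1-\alpha'}$ over all pairs. Letting $\alpha'\to\alpha$ shows that it minimizes $R_\beta$ over all pairs.

Consequently, every minimizing interval function $(l,u)$ is an optimal pair. By Theorem 1 and the conventions for $\hat p^1$ and $\hat p^{K+1}$, we have $\hat p_i^{\,l_i}\ge\alpha$ and $\hat p_i^{\,u_i+1}\le\beta$. By (2), this gives $l_i\le l_i^\alpha$ and $u_i\ge u_i^\alpha$. ∎

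Thus the stochastic decision is always the narrowest minimizer.

Properness is also necessary for uniqueness. If $\alpha<1$ is not proper, the same limit taken from above yields a minimizer as well. By (10), the two limits differ at any object with an estimate equal to $\alpha$ or $\beta$. If $\alpha=1$ is not proper, then by (2) the stochastic decision differs from the constant interval $[1,K]$, which has zero risk.

## 5 Consequences for lower approximations and isotonic regression

The original proof relies on three intermediate facts, none of which was needed above. We now show that they follow from the same argument. The first is the inclusion property of lower approximations [9, Theorem 6].

**Corollary 3** *Each $\hat p^k$ is unique, and $\hat p^k\ge\hat p^{k'}$ whenever $k\le k'$. Hence $\underline{Cl}_{k'}^{\ge}\subseteq\underline{Cl}_k^{\ge}$ and $\underline{Cl}_k^{\le}\subseteq\underline{Cl}_{k'}^{\le}$ for $k\le k'$ in $Y$.*

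**Proof.** Let $2\le k\le k'\le K$, and let $p$ and $p'$ be any ML estimates for $k$ and $k'$. Suppose that $p_i<\tau<p_i'$ for some $i$ and $\tau$. By Theorem 1, a minimizer $d$ of $C_\tau$ satisfies $k'\le d_i<k$, which is impossible. So $p\ge p'$. Taking $k=k'$ gives uniqueness. ∎

The other two facts are the identification of the ML estimate with the isotonic regression [9, Section 6] and the solution of the binary reassignment problem [9, Theorem 4].

Fix $k\in\{2,\ldots,K\}$. Put $z_i=1$ if $y_i\ge k$, and $z_i=0$ otherwise. Let $p$ be the *isotonic regression* of $z$, that is, the isotonic vector in $\mathbb R^n$ minimizing $\sum_i(z_i-p_i)^2$. Truncation to $[0,1]$ preserves isotonicity and moves every altered entry closer to $z_i$, so $p\in[0,1]^n$. Below, $I(\cdot)$ is the indicator, applied entrywise.

**Theorem 4** *We have $p=\hat p^k$. Moreover, let $\tau\in[0,1]$, $w_0=\tau$ and $w_1=1-\tau$. Then both $I(p>\tau)$ and $I(p\ge\tau)$ minimize*

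$$\sum_{i=1}^n w_{z_i}|z_i-d_i|\tag{11}$$

*over all isotonic $d\in\mathbb R^n$, and every minimizer $d\in[0,1]^n$ satisfies*

$$I(p>\tau)\le d\le I(p\ge\tau).\tag{12}$$

**Proof.** Repeat the proof of Theorem 1 with this $p$, lowering $p_i$ by $t$ on $S$. The new vector is isotonic for small $t>0$, for the same reason as before. The squared error changes by $2t(s-\sum_{i\in S}p_i)+t^2|S|$, so (7) holds again. The squared error is also preserved by the reversal. Hence (4) and (5) hold for $p$ as well as for $\hat p^k$. No threshold can then lie strictly between $p_i$ and $\hat p_i^k$, so $p=\hat p^k$.

By truncation, it suffices to minimize (11) over the compact set of isotonic $d\in[0,1]^n$. There, (11) differs by a constant from $\sum_i(\tau-z_i)d_i$. Let $d$ minimize this linear function, where we now allow any real $\tau$. Put

$$S=\{i:p_i>\tau,\ d_i<1\},\qquad s=\sum_{i\in S}z_i.$$

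Raising $d$ by a small $t$ on $S$ is feasible, because an object outside $S$ that dominates an object of $S$ has $d_i=1$. This gives (6). Lowering $p$ by a small $t$ on $S$ gives (7) as above. So $S$ is empty, which is the left inequality of (12). The right one follows by reversing $\succeq$ and subtracting each of $z,d,p,\tau$ from $1$.

By (12), the only minimizer at a parameter $\tau'$ slightly above $\tau$ is $I(p>\tau)$, and the only one at $\tau'$ slightly below $\tau$ is $I(p\ge\tau)$. Letting $\tau'\to\tau$ shows that both are optimal at $\tau$. ∎

For $0<\tau<1$, truncation shows that every minimizer of (11) lies in $[0,1]^n$. The minimizer is then unique whenever the two bounds in (12) coincide. The existence of integer optimal solutions, deduced in [9] from total unimodularity, is here part of the conclusion.

## 6 Conclusions

The equivalence between stochastic DRSA and empirical risk minimization rests on one chain of inequalities,

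$$\sum_{i\in S}\hat p_i^k\ \le\ |\{i\in S:y_i\ge k\}|\ \le\ \tau|S|,$$

where $S$ is the set of objects whose estimate exceeds $\tau$ but whose optimal label is below $k$. The left inequality holds because the likelihood cannot be increased, and the right one because the cost cannot be decreased. Together they force $S$ to be empty.

It follows that, for every $\alpha\in(\frac12,1]$, the stochastic decision is the narrowest risk minimizer among monotone interval functions. It is the only minimizer exactly when $\alpha$ is proper. The nesting of lower approximations and the connection with isotonic regression, which were prerequisites of the original proof, follow from the same argument.
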